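# A Cascade Proof of Stability for Multivariable Least-squares MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Hsu, Costa, Lizarralde and Peixoto on multivariable least-squares model-reference adaptive control (LS-MRAC). As in their work, the plant is minimum phase with uniform relative degree one, the signs of the leading principal minors of its high-frequency gain are known, and the reference model is $I/(s+a)$. The unchanged algorithm is read as a cascade of scalar loops, so that one scalar inequality and an induction replace the multivariable Lyapunov construction. Under the original condition on the adaptation gain $\gamma$, boundedness and asymptotic tracking follow for all initial conditions. The squared $\mathcal L_2$ errors are $\mathcal O(\gamma^{-2})$ when the initial covariance satisfies $R(0)\ge c\gamma I$ and, as in the original error model, free responses are absent. An example shows that the latter convention cannot be dropped.

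**Index Terms.** Adaptive control, least-squares, multivariable systems, LDU factorization, stability.

## I. Introduction

A central difficulty in multivariable Model Reference Adaptive Control (MRAC) is that the high-frequency gain $K_p$ is unknown and need not be symmetric. Two remedies based on factorization are well established. In [2], $K_p$ is written as $SDU$ (symmetric positive definite, diagonal, unit upper triangular), which permits a Lyapunov design. In [3], [4], the LDU factorization is also used, with additional parameters that estimate its lower triangular factor.

Recently, Hsu, Costa, Lizarralde and Peixoto [1] combined the SDU parametrization with the least-squares design of Costa [5] to obtain a direct, unnormalized multivariable LS-MRAC. Their main result [1, Theorem 1] gives global stability and $\mathcal L_2$ errors that decrease with the adaptation gain. Its proof, the only one known to us, constructs a family of SDU factorizations and selects one by a scaling limit so that a matrix inequality holds. It then adds a Lyapunov function of the linear dynamics with a sufficiently small weight.

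In this note, we prove that theorem without these constructions. The algorithm uses only the signs of the diagonal factor, so the analysis is free to measure the parameter error from the ideal parameters of the LDU factorization. The $i$-th loop is then a scalar least-squares loop disturbed by the errors of loops $1,\dots,i-1$. A square-integrable disturbance produces a square-integrable error, and induction does the rest. The lower triangular factor is neither symmetrized nor estimated. The argument also absorbs the transients due to initial conditions, which the error model of [1] omits.

The ingredients are known. The scalar function used below is the usual one for least squares [6], and appears in [1], [5]. Back substitution through the regressors comes from [1], [2]. Treating a triangular interconnection one block at a time is classical [7]. Our contribution is the observation that these suffice for the algorithm of [1].

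We also revisit the supplementary convergence statement [1, Theorem 2]. Its claims on reaching time and asymptotic convergence follow at once. Its pointwise $\mathcal O(\gamma^{-1/2})$ bound fails as stated, and we prove it under additional hypotheses.

Section II states the problem and the parametrization. Section III contains the error equation, the stability proof (Sec. III-A) and the convergence analysis (Sec. III-B). Section IV gives two examples that delimit the results.

## II. Multivariable MRAC

Consider a minimal realization of the plant $P(s)$, and the reference model:

$$\dot x=A_px+B_pu,\qquad y=C_px, \tag{1}$$

$$\dot y_m=-ay_m+r,\qquad a>0. \tag{2}$$

Here $u,y,y_m,r\in\mathbb R^m$, and $r$ is bounded and piecewise continuous. The tracking error is $e_0=y-y_m$. The assumptions are those of [1]:

1. the observability index $\nu$ is known;
2. the relative degree is uniformly one, i.e., $K_p=C_pB_p$ is nonsingular;
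3. all transmission zeros lie in the open left half-plane;
4. the leading principal minors $\Delta_1,\dots,\Delta_m$ of $K_p$ are nonzero and have known signs.

Let $\Lambda$ be Hurwitz of order $\nu-1$, with $(\Lambda,g)$ controllable. The states of the filters

$$\dot v_{1,i}=\Lambda v_{1,i}+gu_i,\qquad \dot v_{2,i}=\Lambda v_{2,i}+gy_i,\qquad i=1,\dots,m, \tag{3}$$

are stacked into $v_1$ and $v_2$. Define the column vectors $\omega=(v_1,v_2,y,r)$ and $X=(x,v_1,v_2)$.

As in [1], the starting point is the textbook model-matching property [4]. It involves no adaptation and is quoted without proof in [1]. For completeness, a proof is given in the Appendix.

**Lemma 1.** *There exist a constant matrix $\theta^*$ and a realization $C_c(sI-A_c)^{-1}B_c=I/(s+a)$, with $A_c$ Hurwitz, such that for every input $u$*

$$\dot X=A_cX+B_c\big[r+K_p(u-\theta^{*T}\omega)\big],\qquad y=C_cX. \tag{4}$$

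We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $\mathcal L_2$ norm. Two standard facts are used [6, Ch. 3].

- An exponentially stable linear time-invariant system has bounded state for inputs in $\mathcal L_2+\mathcal L_\infty$. For inputs in $\mathcal L_2$, its state is in $\mathcal L_2\cap\mathcal L_\infty$ and tends to zero, and its forced response has finite $\mathcal L_2$ gain.
- An $\mathcal L_2$ function with bounded derivative tends to zero (Barbălat's lemma).

### A. LDU factorization

By assumption 4, Gaussian elimination gives

$$K_p=L_pD_pU_p,\qquad D_p=\operatorname{diag}\{d_i\},\qquad d_i=\Delta_i/\Delta_{i-1}, \tag{5}$$

where $\Delta_0=1$, $L_p=(l_{ij})$ is unit lower triangular and $U_p$ is unit upper triangular. The signs of the $d_i$ are known. They coincide with those of the diagonal factor $D$ used in [1].

### B. Control parametrization

Let $\Omega_i=(\omega,u_{i+1},\dots,u_m)$, and let $U$ be *any* unit upper triangular matrix. Row $i$ of $Uu$ is $u_i$ plus a combination of $u_{i+1},\dots,u_m$. Hence

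$$\big[U(u-\theta^{*T}\omega)\big]_i=u_i-\Omega_i^T\Theta_i^* \tag{6}$$

for a constant vector $\Theta_i^*$, whose entries are those of row $i$ of $U\theta^{*T}$ followed by $-U_{i,i+1},\dots,-U_{im}$.

The choice of $U$ changes the ideal parameters but not the regressors. In [1], $U$ comes from a factorization $K_p=SDU$. We shall work with $U=U_p$ and then transfer the conclusions to every other $U$.

## III. Analysis of the LS-MRAC

Table I gives the algorithm of [1], written channel by channel.

| | Channel $i=1,\dots,m$ |
|---|---|
| Regressor filter | $\dot\xi_i=-a\xi_i+\Omega_i$ |
| Control | $u_i=\Omega_i^T\Theta_i+\xi_i^T\dot\Theta_i$ |
| Parameter update | $\dot\Theta_i=-\gamma\operatorname{sign}(d_i)\,R_i\,\xi_i\,e_{0i}$ |
| Covariance update | $\dot R_i=-R_i\xi_i\xi_i^TR_i,\quad R_i(0)=R_i^T(0)>0$ |

**Table I.** The multivariable LS-MRAC of [1].

Write $\Xi=\operatorname{diag}\{\xi_i\}$, $R=\operatorname{diag}\{R_i\}$ and $\Theta=(\Theta_1,\dots,\Theta_m)$. The controls are computed explicitly in the order $u_m,\dots,u_1$. The closed-loop vector field is thus polynomial in the state and $r$, and there is a unique solution on a maximal interval $[0,T)$. On this interval,

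$$u_i=\Big(\frac{d}{dt}+a\Big)\big[\xi_i^T\Theta_i\big], \tag{7}$$

$$R_i^{-1}(t)=R_i^{-1}(0)+\int_0^t\xi_i\xi_i^T\,d\tau,\qquad 0<R_i(t)\le R_i(0). \tag{8}$$

For a given $U$, define

$$\tilde\Theta=\Theta-\Theta^*,\qquad z=\Xi^T\tilde\Theta,\qquad \eta=K_pU^{-1}z.$$

By (7), $\dot z_i+az_i=u_i-\Omega_i^T\Theta_i^*$. Then (6) gives

$$\dot\eta+a\eta=K_p(u-\theta^{*T}\omega). \tag{9}$$

Insert (9) in (4) and use $C_ce^{A_ct}B_c=e^{-at}I$. Variation of constants yields the error equation

$$e_0=\eta+\delta,\qquad \delta(t)=C_ce^{A_ct}X(0)-e^{-at}\big[y_m(0)+\eta(0)\big]. \tag{10}$$

The *free response* $\delta$ decays exponentially.

When $K_p=SDU$, we have $\eta=S\Upsilon$, where $\Upsilon=Dz$ is the filtered control error of [1]. The error state $e$ of [1] obeys

$$\dot e=A_ce+B_c\eta, \tag{11}$$

and $e_h(t)=e^{A_ct}e(0)$ denotes its homogeneous part. Only the exponential stability of (11) will be used, so it is immaterial whether stable filter states are appended to it, as in [1].

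**Remark 1.** We say that *free responses are absent* if $\delta\equiv0$ both for $U_p$ and for the $U$ under consideration. This holds, for instance, for every $\Theta(0)$ when the plant, model and filters start at rest.

This is the standing convention of [1]. Its error model $e_0=S\Upsilon$ [1, (35)] is derived by transfer-function calculus, and states that $\delta\equiv0$ for the factors $S=L_pD_+L_p^T$, $D=D_+^{-1}D_p$, with $D_+>0$ an arbitrary diagonal matrix. That model also forces $\delta\equiv0$ for $U_p$. Indeed, $\delta$ is continuous in $U$, and $SD\to L_pD_p$ when $D_+=\operatorname{diag}\{1,p,\dots,p^{m-1}\}$ and $p\to\infty$. This comparison plays no part in the proof below.

### A. Stability and fast tracking

Take $U=U_p$, so that $\eta=L_pD_pz$. Row $i$ of (10) is

$$e_{0i}=d_iz_i+w_i,\qquad w_i=\delta_i+\sum_{j<i}l_{ij}d_jz_j. \tag{12}$$

Assume the gain condition of [1],

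$$\gamma>\tfrac12\max_i|d_i|^{-1}, \tag{13}$$

so that $\mu=\min_i|d_i|-1/(2\gamma)$ is positive. Let $V_i=\gamma^{-1}\tilde\Theta_i^TR_i^{-1}\tilde\Theta_i$. From (8), the parameter update and (12),

$$\begin{aligned}\dot V_i&=\gamma^{-1}z_i^2-2\operatorname{sign}(d_i)\,z_ie_{0i}\\ &\le-2\mu z_i^2+2|z_iw_i|\;\le\;-\mu z_i^2+\mu^{-1}w_i^2.\end{aligned} \tag{14}$$

This inequality yields the main theorem.

**Theorem 1** ([1, Theorem 1]). *Consider the plant (1) under assumptions 1–4, the model (2), and the algorithm of Table I with $\gamma$ satisfying (13). Fix any unit upper triangular $U$, for example the factor of any SDU factorization of $K_p$.*

**(a)** *For all initial conditions, all closed-loop signals are globally uniformly bounded. Moreover, $e$, $e_0$ and $z=\Xi^T\tilde\Theta$ belong to $\mathcal L_2\cap\mathcal L_\infty$ and tend to zero.*

**(b)** *Suppose that free responses are absent, as in [1], and that $R(0)\ge c\gamma I$ for a constant $c>0$. Then, as $\gamma\to\infty$ with the other initial conditions fixed, $\|e_0\|_2^2$, $\|z\|_2^2$ and $\|e-e_h\|_2^2$ are $\mathcal O(\gamma^{-2})$. For an SDU factorization, so is $\|\Upsilon\|_2^2=\|Dz\|_2^2$.*

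*Proof.* First take $U=U_p$ and work on $[0,T)$. Integrating (14),

$$V_i(t)+\mu\int_0^tz_i^2\,d\tau\le V_i(0)+\mu^{-1}\int_0^tw_i^2\,d\tau .$$

Since $w_i$ is a fixed linear combination of $\delta_i,z_1,\dots,z_{i-1}$, induction on $i=1,\dots,m$ gives

$$\sup_tV_i(t)+\|z_i\|_2^2\le k\Big(\sum_jV_j(0)+\|\delta\|_2^2\Big), \tag{15}$$

where $k$ depends only on $K_p$ and a positive lower bound for $\mu$. Thus $z,\eta\in\mathcal L_2$. Also $\Theta$ is bounded, because $R^{-1}(t)\ge R^{-1}(0)$.

By (4) and (9), $Z=X-B_c\eta$ satisfies

$$\dot Z=A_cZ+(A_c+aI)B_c\eta+B_cr. \tag{16}$$

So $Z$ is bounded, and $X,\omega\in\mathcal L_2+\mathcal L_\infty$. Hence the entries of each $\xi_i$ obtained by filtering $\omega$ are bounded. The other entries are obtained by filtering $u_j$, $j>i$, and by (7) they differ from $\xi_j^T\Theta_j$ by a multiple of $e^{-at}$. Therefore $\xi_m,\dots,\xi_1$ are bounded in turn.

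It follows that $z$, $\eta$, $e_0$, $X$, $\omega$ and $\dot\Theta$ are bounded, and then so are $u_m,\dots,u_1$, by the control law. Consequently $T=\infty$. For a given plant and design, all these bounds depend only on bounds for the initial state and for $r$.

By (9), $\dot\eta$ is bounded, so $\eta\to0$ by Barbălat's lemma. Hence $e_0=\eta+\delta$ is in $\mathcal L_2\cap\mathcal L_\infty$ and tends to zero. Under the hypotheses of (b), we have $\delta=0$ and $V_j(0)\le|\tilde\Theta_j(0)|^2/(c\gamma^2)$, while $\mu$ increases with $\gamma$. So (15) gives $\|e_0\|_2^2=\mathcal O(\gamma^{-2})$.

Finally, $e_0$ does not depend on $U$. For an arbitrary $U$, (10) gives $\eta=e_0-\delta$ and $z=UK_p^{-1}\eta$, and $e$ is the state of the stable system (11) driven by $\eta$. The remaining claims of (a) and (b) follow. ∎

**Remark 2.** Condition (13) is just the scalar condition $2\gamma|d_i|>1$, imposed once in each channel. The entries of $L_p$ affect only the constant in (15). The induction does the work that the large diagonal weights $D_+$ do in [1].

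### B. Convergence analysis

Under the hypotheses of Theorem 1(b), it is stated in [1, Theorem 2] that $e_0$ becomes small within a time $\mathcal O(\gamma^{-1})$, stays of order $\gamma^{-1/2}$ afterwards, and tends to zero. The third claim is part of Theorem 1, and the first is part (a) below.

The argument for the second claim treats the constant in [1, (62)] as independent of $\gamma$, although it contains a bound on $R$. Example 2 shows that this claim needs further hypotheses. Part (b) supplies sufficient ones.

**Theorem 2.** *Under the hypotheses of Theorem 1(b), the following hold for large $\gamma$, with $k$ independent of $\gamma$.*

**(a)** *For every $\varepsilon>0$, the total time during which $|e_0|\ge\varepsilon$ is at most $k(\varepsilon\gamma)^{-2}$. Every interval of length $1/\gamma$ contains an instant at which $|e_0|^2\le k/\gamma$.*

**(b)** *Suppose also that $R(0)\le c'\gamma I$ for a constant $c'$. For $t\ge1/\gamma$, let $\kappa$ be the maximum of $\xi_i^TR_i\xi_i$ over all $i$ and over $[t-1/\gamma,t]$. Then*

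$$|e_0(t)|^2\le k(1+\kappa)/\gamma. \tag{17}$$

*If $m=1$, the term $\kappa$ can be omitted.*

*Proof.* Part (a) is immediate from $\|e_0\|_2^2\le k\gamma^{-2}$.

For (b), take $U=U_p$ and let $k$ denote constants independent of $\gamma$ and $t$. By (8) and (15), $|\tilde\Theta_i|^2\le c'\gamma^2V_i\le k$. By (16) with $\eta=e_0$, we have $|Z|\le k$, so $|\omega|\le k(1+|e_0|)$. The control law is

$$u_i=\Omega_i^T\Theta_i-\gamma\operatorname{sign}(d_i)(\xi_i^TR_i\xi_i)\,e_{0i}.$$

Back substitution gives $|u|\le k+k(1+\gamma\kappa)|e_0|$ on $[t-1/\gamma,t]$. On that interval, (9) then implies

$$\frac{d}{d\tau}|e_0|^2\le k+k(1+\gamma\kappa)|e_0|^2.$$

Integrate from the instant provided by (a) up to $t$ and use $\|e_0\|_2^2\le k\gamma^{-2}$ to obtain (17). If $m=1$, the last term of the control contributes $-2\gamma|d_1|(\xi_1^TR_1\xi_1)e_0^2\le0$ to the derivative, and can be discarded. ∎

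## IV. Examples

The following examples are not needed for the proofs above. Both use the plant $\dot y=-y+K_pu$, with $a=1$, $\nu=1$, $\omega=(y,r)$ and $\gamma\ge1$.

**Example 1: Theorem 1(b) can fail when a free response is present.** Let $m=1$, $K_p=1$, $r=y_m=0$, $y(0)=1$, $\Xi(0)=0$, $\Theta(0)=0$ and $R(0)=\gamma I$. Denote by $\xi$ and $\theta$ the first entries of $\xi_1$ and $\Theta_1$. The second entries remain zero, and

$$e_0=y=e^{-t}+\xi\theta,\qquad \dot\xi=-\xi+y,\qquad\dot\theta=-\gamma R_{11}\xi y,\qquad 0<R_{11}\le\gamma.$$

As long as $y>0$, we obtain successively $\xi\ge0$, $\theta\le0$, $y\le1$, $\xi\le t$ and $|\theta|\le\gamma^2t^2/2$. Thus $y\ge e^{-t}-\gamma^2t^3/2>1/2$ for $t\le\gamma^{-2/3}/2$, and

$$\|e_0\|_2^2\ge\gamma^{-2/3}/8.$$

The convention of Remark 1 is therefore needed for the rate $\gamma^{-2}$, whatever the method of proof. A similar dependence of high-gain transient bounds on initialization is discussed in [8].

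**Example 2: $R(0)\ge c\gamma I$ does not imply a small pointwise error.** Let the plant, model and filters start at rest, so that free responses are absent. Take

$$K_p=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad \Theta_1(0)=(0,0,0,0,-2),\qquad\Theta_2(0)=0,$$

$$R_1(0)=\gamma I,\qquad R_2(0)=\operatorname{diag}\{\gamma,\gamma,\gamma,\rho\},\qquad \rho\ge\gamma.$$

Let $r=0$ for $t<1$ and $r=(0,1)$ for $t\ge1$. Nothing moves before $t=1$. We claim that *for every $\gamma\ge1$, $\sup_{t\ge1}|e_0(t)|>1$ when $\rho$ is large enough*.

Suppose instead that $|e_0|\le1$ on $[1,1+h]$. The last entry of $\xi_2$ is $q=1-e^{-(t-1)}$, and $y_m=(0,q)$. Since $|y|\le2$, the other entries of $\xi_2$ are at most $2q$ in magnitude. Let $b$ be the last entry of $\Theta_2$.

The covariance update gives $\int(R_i\xi_i)_j^2\,dt\le(R_i(0))_{jj}$. By the Cauchy–Schwarz inequality, every parameter other than $b$ therefore moves by at most $\gamma^{3/2}h^{1/2}$. Below, $\gamma$ is fixed, and $o(1)$ denotes a term that tends to zero with $h$, uniformly in $\rho$ and $t$.

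Put $\zeta_i=\xi_i^T\Theta_i$. By (7), $y=K_p\zeta$ and $\xi_1=(\xi_2,\zeta_2)$. Hence

$$\zeta_2=(b+o(1))q,\qquad \zeta_1=(-2+o(1))\zeta_2+o(1)q.$$

For small $h$, it follows that

$$-e_{02}=q-\zeta_1-\zeta_2\ge\tfrac12(1+b)q\qquad\text{whenever } b\ge-\tfrac12. \tag{18}$$

Now let $J=(R_2^{-1})_{44}=\rho^{-1}+\int_1^tq^2\,d\tau$. Positive definiteness gives $(R_2)_{44}\ge1/J$ and, for $j<4$,

$$|(R_2)_{4j}|\le\sqrt{\gamma(R_2)_{44}}\le(R_2)_{44}\sqrt{\gamma J}.$$

If $\gamma(\rho^{-1}+h)\le1/144$, then

$$(R_2\xi_2)_4\ge(R_2)_{44}\,q\,\big(1-6\sqrt{\gamma J}\big)\ge\frac{q}{2J}.$$

Together with (18), this gives $\dot b\ge(\gamma/4)(1+b)\dot J/J$ whenever $b\ge-1/2$. Since $b(1)=0$, the parameter $b$ is nondecreasing and $1+b\ge(\rho J)^{\gamma/4}$.

Fix a sufficiently small $h$ and let $\rho\to\infty$. Then $\rho J(1+h)\to\infty$, so (18) contradicts $|e_0(1+h)|\le1$. This proves the claim, and disproves the pointwise clause of [1, Theorem 2] as stated.

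## V. Conclusion

In LDU coordinates, the error equation of the LS-MRAC of [1] is a cascade of scalar loops. Its main theorem follows from inequality (14) by induction, for the same algorithm and under the same gain condition. Stability and asymptotic tracking hold for arbitrary initial conditions. The $\mathcal O(\gamma^{-2})$ estimate holds for $R(0)\ge c\gamma I$ in the error model of [1], where free responses are absent. We have not determined whether the pointwise $\mathcal O(\gamma^{-1/2})$ bound holds for $m\ge2$ and $R(0)=\gamma I$ without a bound on $\kappa$ in (17).

## Appendix: Proof of Lemma 1

The argument is the classical one. Let $\lambda(s)=\det(sI-\Lambda)$ and $F(s)=I_m\otimes(sI-\Lambda)^{-1}g$. By controllability of $(\Lambda,g)$, every strictly proper $m\times m$ matrix with denominator $\lambda$ has the form $\theta^TF(s)$. For $\nu=1$, the filters are absent and $\lambda=1$.

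By the definition of $\nu$, there is a matrix polynomial $Q(s)=\sum_{j=0}^{\nu}Q_js^j$ with $Q_\nu=I$ and $\sum_jQ_jC_pA_p^j=0$. The expansion $P(s)=\sum_{j\ge0}C_pA_p^jB_ps^{-j-1}$ shows that $QP$ is a polynomial with leading term $K_ps^{\nu-1}$. Division by $\lambda$ therefore defines constant matrices $\theta_1^*,\theta_2^*,\theta_3^*$ through

$$Q/\lambda=(s+a)I+K_p(\theta_3^*+\theta_2^{*T}F),\qquad QP/\lambda=K_p(I-\theta_1^{*T}F).$$

Define $K$ by $KX=\theta_1^{*T}v_1+\theta_2^{*T}v_2+\theta_3^*y$. For zero initial conditions, these identities give $(s+a)y=K_p(u-KX)$.

Write (1) and (3) as $\dot X=A_0X+B_0u$, $y=C_cX$, and set

$$A_c=A_0+B_0K,\qquad B_c=B_0K_p^{-1},\qquad\theta^{*T}\omega=KX+K_p^{-1}r.$$

Then (4) holds, and $C_c(sI-A_c)^{-1}B_c=I/(s+a)$.

Replacing $A_0$ by $A_c$ in $\begin{bmatrix}sI-A_0&-B_0\\C_c&0\end{bmatrix}$ is a column operation that preserves the determinant. Taking Schur complements,

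$$\det K_p\,\det(sI-A_c)=(s+a)^m\lambda(s)^{2m}\big[\det(sI-A_p)\det P(s)\big].$$

The bracket is the polynomial whose roots are the transmission zeros. By assumption 3, $A_c$ is Hurwitz. ∎
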